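# Exact Breakdown Point of Variable Selection with Exponential Squared Loss and Bounded Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Jiang, Huang and Zhang (2013) gave a lower bound on the breakdown point of penalized regression with the exponential squared loss. Their bound requires an unbounded penalty and is empty when the dimension exceeds about half the sample size. They conjectured that it extends to bounded penalties such as SCAD and MCP. We determine the finite sample breakdown threshold for every continuous nondecreasing penalty, every design and every dimension. The conjectured bound is false in finite samples. It becomes true after a sharp correction, which vanishes asymptotically in fixed dimension. We then give a tuning rule under which the SCAD and MCP estimators have breakdown point exactly 1/2 for designs in general position, however many covariates there are. Under a linear model, their error stays bounded at each contamination fraction below 1/2, uniformly in the dimension and the size of the coefficients. The same estimators have the oracle property. We prove this for all global maximizers, with exponentially many covariates and no moment condition, which answers a second question of Wang et al.

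**Keywords:** Breakdown point; Bounded penalty; Oracle property; Heavy-tailed covariates

## 1. INTRODUCTION

A variable selection procedure should recover the relevant covariates from clean data and remain stable when part of the data is corrupted. Bounded penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) serve the first aim because they do not shrink large coefficients. Bounded losses serve the second. Wang et al. (2013) studied the bounded loss

$$\phi_\gamma(t)=1-K_\gamma(t),\qquad K_\gamma(t)=\exp(-t^2/\gamma).$$

Their central result, Theorem 2 of that paper, bounds the breakdown point from below for strictly increasing unbounded penalties. They left SCAD and MCP open and conjectured that the bound still holds. Their Theorem 1 gives the oracle property of some local maximizer, in fixed dimension and under $E\|\mathbf x\|^3<\infty$, and they asked whether this condition can be weakened.

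Several later results bear on the first question. Alfons et al. (2013), Smucler and Yohai (2017) and Kepplinger (2023) obtained high breakdown points in any dimension with unbounded penalties; Thompson (2022) and Insolia et al. (2022) studied trimmed least squares under a cardinality constraint; and Shin and Park (2026) showed that a SCAD approximation to a robust fit inherits its resistance to outlying responses when the design is uncontaminated and has full column rank. These results do not cover a bounded loss combined with a bounded penalty, where no term of the objective keeps the estimator finite. The closest precedent is the exact breakdown point of redescending location estimators (Huber, 1984).

On the second question, Smucler and Yohai (2017) proved the oracle property of penalized MM-estimators in fixed dimension under second moments. In high dimension, Loh (2017) proved it for stationary points near the truth with sub-Gaussian covariates, and Pan et al. (2021) for a multistep Huber estimator with sub-exponential covariates. Beyhum and Portier (2022) obtained rates for global minimizers with the $L_1$ penalty, and Hammouda et al. (2024) analyzed the unpenalized exponential squared loss under a sub-Gaussian design.

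In this paper we answer both questions. We replace the lower bound of Wang et al. by an exact threshold, which decides their conjecture. We then construct SCAD and MCP estimators that break down if and only if at least half of the sample is bad. To show that they still select and estimate well, we prove an oracle theorem for global maximizers that assumes nothing about the tails of the covariates.

Section 2 gives the sampling properties. Section 3 gives the breakdown results and the tuning rule. Section 4 discusses their limits, and the Appendix contains the proofs.

## 2. THE PENALIZED ESTIMATOR AND ITS SAMPLING PROPERTIES

Given $(\mathbf x_i,Y_i)\in\mathbb R^d\times\mathbb R$, let $\hat\beta_n$ be a global maximizer over $\mathbb R^d$ of $\ell_n(\beta;\gamma_n)$, where

$$\ell_n(\beta;\gamma)=\sum_{i=1}^nK_\gamma(Y_i-\mathbf x_i^T\beta)-\sum_{j=1}^dP_j(|\beta_j|).\tag{2.1}$$

Each $P_j$ is continuous and nondecreasing, with $P_j(0)=0$. In the notation of Wang et al., $P_j=np_{\lambda_{nj}}$.

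In this section the observations are i.i.d. from

$$Y_i=\mathbf x_i^T\beta_0+\varepsilon_i,\tag{2.2}$$

with $\varepsilon_i$ independent of $\mathbf x_i$. The first $s\ge1$ entries of $\beta_0$ are nonzero and the others vanish. Subscripts $(1)$ and $(2)$ denote these two blocks. The error law is fixed, while $d$, $s$, $\beta_0$ and the law of $\mathbf x$ may depend on $n$. Both $\gamma_n$ and the $P_j$ may depend on the data. Put

$$\psi_\gamma=\phi_\gamma',\qquad \omega_j=\max\Big\{n,\sum_{i=1}^nx_{ij}^2\Big\}^{1/2}.$$

We use the following conditions, in which $C_0$ is the constant of Theorem 1.

**(A1)** For a compact interval $\Gamma\subset(0,\infty)$ and some $\mu>0$, we have $E\phi_\gamma(\varepsilon-t)-E\phi_\gamma(\varepsilon)\ge\mu\min(t^2,1)$ for all $t\in\mathbb R$ and $\gamma\in\Gamma$.

**(A2)** For some $a_0\in(0,1]$, we have $P(|\mathbf x^Tv|\ge a_0)\ge a_0$ for all unit vectors $v$.

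**(A3)** The $P_j$ are continuously differentiable on $(0,\infty)$. For a deterministic sequence $L_n\to\infty$, with probability tending to one:

- for $j>s$, $P_j'(t)\ge L_n\omega_j$ whenever $0<t\le L_n/\omega_j$;
- for $j\le s$, $P_j(|\beta_{0j}|)\le n\min(\beta_{0j}^2,1/s)/C_0$;
- $\tau_n:=\max_{j\le s}\sup_{t\ge|\beta_{0j}|/2}P_j'(t)\le\sqrt n$.

Condition (A1) holds for every $\Gamma$ when $\varepsilon$ has a symmetric unimodal density (see the Appendix). Condition (A2) is the small-ball condition of Mendelson (2015). For a fixed law of $\mathbf x$, it says only that no nontrivial linear combination of the covariates vanishes almost surely.

**Theorem 1** *There is a constant $C_0$, depending only on $\Gamma$, $\mu$ and $a_0$, with the following property. Assume (A1)–(A3), $P(\gamma_n\in\Gamma)\to1$, $n\ge C_0s\log(ed)$ and $L_n^2\ge C_0\log(ed)$.*

**i.** *With probability tending to one a global maximizer exists. Uniformly over all global maximizers, $\|\hat\beta_n-\beta_0\|=O_p(\sqrt{s/n})$.*

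**ii.** *(Oracle property) Assume also $L_n^2\ge C_0s$ and $\min_{j\le s}|\beta_{0j}|\ge L_n/\sqrt n$.*

*(a) With probability tending to one, every global maximizer has $\hat\beta_{n(2)}=\mathbf 0$ and $|\hat\beta_{nj}-\beta_{0j}|\le|\beta_{0j}|/2$ for $j\le s$.*

*(b) Suppose that $s$ and the law of $\mathbf x_{(1)}$ are fixed, $\gamma_n\to\gamma_0$ in probability, and $\tau_n=o_p(\sqrt n)$. Let the columns of $V$ be an orthonormal basis of $\mathcal V=\{v:E(\mathbf x_{(1)}^Tv)^2<\infty\}$, and let $z=V^T\mathbf x_{(1)}$. Then*

$$\sqrt n(\hat\beta_{n(1)}-\beta_{0(1)})\xrightarrow{D}N\left(\mathbf 0,\ \frac{E\psi_{\gamma_0}^2(\varepsilon)}{\{E\psi_{\gamma_0}'(\varepsilon)\}^2}\,V(Ezz^T)^{-1}V^T\right).\tag{2.3}$$

With finite second moments, (2.3) is the usual oracle limit. In general, the error orthogonal to $\mathcal V$ is $o_p(n^{-1/2})$, and the limit is $\mathbf 0$ if $\mathcal V=\{0\}$.

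**Remark 1** Let $p_\lambda$ be SCAD or MCP with a fixed shape parameter $\alpha$, where $\alpha>2$ or $\alpha\ge1$, respectively. Then $p'_\lambda\ge\lambda/2$ on $(0,\lambda/2]$, and on $[\alpha\lambda,\infty)$ the penalty equals a constant multiple of $\lambda^2$. Take

$$P_j(t)=np_{\lambda_n}(\omega_jt/\sqrt n),\tag{2.4}$$

which amounts to standardizing each column whose mean square exceeds one. Suppose that

$$\frac{n\lambda_n^2}{s+\log(ed)}\to\infty,\qquad s\lambda_n^2\to0,\qquad \frac{\min_{j\le s}|\beta_{0j}|}{\lambda_n}\to\infty.\tag{2.5}$$

Then (A3) and the size conditions in both parts of Theorem 1 hold for large $n$, with $L_n=\sqrt n\lambda_n/2$ and $\tau_n=0$. For a fixed $\beta_{0(1)}$, such a $\lambda_n$ exists whenever $\log d=o(n)$. In a fixed model with finite second moments, (A3) also covers unstandardized SCAD and MCP, and the adaptive LASSO under condition (C2) of Wang et al.

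Without moments, the standardization cannot simply be dropped. Take a single Cauchy covariate with coefficient zero, and a fixed $\gamma$. With unstandardized SCAD, zero is a local maximizer only if $|n^{-1}\sum_i\psi_\gamma(\varepsilon_i)x_i|\le\lambda_n$. Given the errors, this average is Cauchy with scale $n^{-1}\sum_i|\psi_\gamma(\varepsilon_i)|$. For nondegenerate errors, the event therefore has probability tending to zero whenever $\lambda_n\to0$.

## 3. ROBUSTNESS PROPERTIES AND TUNING

### 3.1 Finite sample breakdown point

Let the sample consist of $m\ge1$ arbitrary points $\mathbf D_m$, indexed by $i\le m$, and $N=n-m\ge1$ fixed good points. The estimator *resists* $m$ points if global maximizers exist for every $\mathbf D_m$ and all lie in one ball that does not depend on $\mathbf D_m$. Otherwise it *breaks down*. The addition breakdown point (Donoho and Huber, 1983) is the smallest $m/n$ at which this happens.

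For now, fix $\gamma$ and the $P_j$. Call $c_j=\lim_{t\to\infty}P_j(t)\in[0,\infty]$ the *height* of the $j$th penalty, and let $c_{[1]}\le\dots\le c_{[d]}$ be the ordered heights. With $r_i(\beta)=Y_i-\mathbf x_i^T\beta$, put

$$\ell^\circ(\beta;\gamma)=\sum_{i>m}K_\gamma\{r_i(\beta)\}-\sum_jP_j(|\beta_j|),\qquad M=\sup_\beta\ell^\circ(\beta;\gamma),$$

$$M_\infty=\sup_{v\ne0}\sup_\beta\Big[\sum_{i>m:\ \mathbf x_i^Tv=0}K_\gamma\{r_i(\beta)\}-\sum_{j:\ v_j=0}P_j(|\beta_j|)-\sum_{j:\ v_j\neq0}c_j\Big].\tag{3.1}$$

The good points are in *general position* if every square submatrix of their $N\times d$ design matrix is nonsingular. This holds almost surely when the covariates have a density, with or without an intercept column.

**Theorem 2** *Let $d$ and $N$ be arbitrary.*

**i.** *For every design, the estimator resists $m$ points if $m<M-M_\infty$ and breaks down if $m>M-M_\infty$.*

**ii.** *In general position,*

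$$M_\infty=\max_{1\le k\le\min(d,N+1)}\{k-1-c_{[1]}-\dots-c_{[k]}\}.\tag{3.2}$$

*If the maximum is attained at some $k\le N$, breakdown also occurs when $m=M-M_\infty$.*

**iii.** *In general position, with all heights equal to $c<\infty$, we have $M_\infty=-c+(1-c)_+\min(d-1,N)$. If $c\ge1$, the estimator breaks down if and only if*

$$m\ge M+c.\tag{3.3}$$

For an unpenalized location model, Theorem 2 reduces to the threshold $m\ge M$ of Huber (1984), whose comparison of objective values is our starting point. If all heights are infinite, then $M_\infty=-\infty$ and there is no breakdown at fixed tuning, as Smucler and Yohai (2017) observed for bridge penalties.

For bounded penalties there is a transition at height one. Letting one more coefficient diverge allows one more good point to be fitted exactly, which gains 1 and costs $c$. When $c\ge1$ this never pays, and the dimension drops out of $M_\infty$.

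### 3.2 The conjecture for SCAD and MCP

For an initial estimator $\tilde\beta_n$, Wang et al. use the quantities

$$\zeta(\gamma)=\frac{2m}n+\frac2n\sum_{i>m}\phi_\gamma\{r_i(\tilde\beta_n)\},\qquad a_{nm}=\frac1N\max_{v\ne0}\#\{i>m:\mathbf x_i^Tv=0\}.$$

Their hypotheses amount to $a_{nm}<1/2$, $m/n<(1-2a_{nm})/(2-2a_{nm})$ and $\zeta(\gamma_n)<(1-m/n)(2-2a_{nm})$. Their conclusion is that the breakdown point is at least

$$\min\Big\{\mathrm{BP}(\tilde\beta_n),\ \frac{1-2a_{nm}}{2-2a_{nm}},\ 1-\frac{\zeta(\gamma_n)}{2-2a_{nm}}\Big\},\tag{3.4}$$

where $\mathrm{BP}(\tilde\beta_n)$ is the breakdown point of the initial estimator. These hypotheses force $m<n/2-(d-1)$. The next result gives the correct version for SCAD and MCP.

**Corollary 1** *Let $P_j=np_\lambda$ be SCAD or MCP with height $c$, and let $\tilde s$ be the number of nonzero entries of $\tilde\beta_n$.*

**i.** *Let $\tilde\beta_n$ and $\gamma_n$ depend on the contaminated sample, with $\sup_{\mathbf D_m}\gamma_n<\infty$. If*

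$$\sup_{\mathbf D_m}\Big\{\zeta(\gamma_n)+\frac{2(\tilde s-1)c}{n}\Big\}<\Big(1-\frac mn\Big)(2-2a_{nm}),\tag{3.5}$$

*then $\{\beta:\ell_n(\beta;\gamma_n)\ge\ell_n(\tilde\beta_n;\gamma_n)\}$ is bounded uniformly in $\mathbf D_m$. In general position with $c\ge1$, one may replace $a_{nm}$ by $0$.*

**ii.** *(Sharpness) Fix $\gamma$. Assume general position, $c\ge1$ and $A:=\sup_\beta\sum_{i>m}K_\gamma\{r_i(\beta)\}>d-1+dc$. Replace each good response $Y_i$ by $Y_i+T\sum_jx_{ij}$, and let $\tilde\beta_n$ be an unpenalized maximizer for the resulting good points. For all large $T$, the estimator resists $m$ points if and only if $\zeta(\gamma)+2(\tilde s-1)c/n<2(1-m/n)$.*

Part (i) covers the global maximizer and every iterate of any ascent algorithm started at $\tilde\beta_n$, including the local linear approximation of Zou and Li (2008). It confirms the asymptotic form of the conjecture. If $\gamma_n$ stays bounded under contamination, $\zeta(\gamma_n)\le1$, $a_{nm}\to0$ and $\tilde s\lambda_n^2\to0$ uniformly, then every fraction below $1/2$ is eventually resisted.

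Part (ii) refutes the finite sample form. Take $d=2$, $N=100$, $m=80$ and $c=20$. Let the good points be in general position and satisfy $Y_i=T(x_{i1}+x_{i2})$ with $T$ large. Let $\tilde\beta_n$ minimize the $(\lfloor n/2\rfloor+1)$th smallest squared residual. This estimator returns the exact fit for every $m\le98$. Here $a_{nm}=0.01$ and $\zeta=8/9$, so the hypotheses above hold and (3.4) equals $49/99$. But $\zeta+2c/n=10/9=2(1-m/n)$, so the SCAD and MCP estimators break down at $m/n=4/9<49/99$.

### 3.3 The choice of the tuning parameter

Condition (3.5) suggests that the penalty should enter the choice of $\gamma_n$. Use the penalty (2.4), with height $c=np_{\lambda_n}(\infty)$, and fix $\kappa>1$.

1. **Find the penalized scale.** Let $\gamma^*=\inf\{\gamma\ge1/n:\sup_\beta\ell_n(\beta;\gamma)\ge n/2\}$. It is finite because $\ell_n(\mathbf 0;\gamma)\to n$ as $\gamma\to\infty$.
2. **Estimate.** Put $\gamma_n=\kappa\gamma^*$ and maximize $\ell_n(\beta;\gamma_n)$.

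These steps follow the pattern of S- and MM-estimation (Rousseeuw and Yohai, 1984; Yohai, 1987). They need no separate initial estimator and no estimate of $m$. Both $\gamma_n$ and the $\omega_j$ are computed from the observed, possibly contaminated, sample.

**Theorem 3** *The estimator of Steps 1–2 has the following properties.*

**i.** *(Breakdown point) Let $1\le c<n/2$. Let the good points be in general position, with responses not all zero. Then, for every $d$, breakdown occurs if and only if $m/n\ge1/2$.*

**ii.** *(Oracle property) Assume (2.2), (A2) and (2.5), and let $\varepsilon$ have a symmetric unimodal density. Let $\gamma_{1/2}$ solve $EK_\gamma(\varepsilon)=1/2$. Then $\gamma_n\to\kappa\gamma_{1/2}$ in probability, and Theorem 1 applies with $\gamma_0=\kappa\gamma_{1/2}$.*

**iii.** *(Uniformly bounded error) Assume (2.2) with any error law, $n\lambda_n^2/\log(ed)\to\infty$ and $s\lambda_n^2\to0$. Assume that $\sup_n\sup_{\|v\|=1}P(|\mathbf x^Tv|<a)\to0$ as $a\to0$. For each $\epsilon<1/2$ there is a constant $B$, free of $n$, $d$, $s$ and $\beta_0$, for which the following holds with probability tending to one. After any replacement of at most $\epsilon n$ observations, global maximizers exist and satisfy $\|\hat\beta_n-\beta_0\|\le B$.*

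**Remark 2** Smucler and Yohai (2017) point out that a high breakdown point can be uninformative for an estimator that is not regression equivariant, since shrinkage alone can produce it. Part (iii) addresses this concern, because its bound does not grow with $\|\beta_0\|$. For normal errors with variance $\sigma^2$, we have $\gamma_{1/2}=2\sigma^2/3$. The efficiency in (2.3), relative to least squares on the true model, is then $(1+6/\kappa)^{3/2}(1+3/\kappa)^{-3}$, which exceeds $0.95$ at $\kappa=14$.

## 4. DISCUSSION

A bounded penalty lowers the breakdown threshold of Wang et al. by an amount governed by its height and the size of the fitted model. Once the choice of $\gamma_n$ accounts for this, SCAD and MCP attain breakdown point $1/2$ in every dimension and keep the oracle property.

The results have three limits. First, apart from Corollary 1(i), they concern global maximizers, and we do not claim an efficient algorithm for finding them. Second, (A1) is a global identifiability condition. It is stronger than the local curvature condition that Wang et al. use for a local maximizer. Third, exact selection with SCAD or MCP in Theorem 1 requires $n\lambda_n^2\gtrsim s+\log d$. When $s\gg\log d$, this is more than Loh (2017) needs for local solutions with sub-Gaussian covariates. We do not know whether the term $s$ is necessary without moment assumptions. It is not needed for the rate in Theorem 1(i).

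## APPENDIX

Let $\xi_i$ be independent random signs. We use three standard facts.

**(F1)** For independent processes $f_i$, $E\sup|\sum_i(f_i-Ef_i)|\le2E\sup|\sum_i\xi_if_i|$. If the $g_i$ are 1-Lipschitz with $g_i(0)=0$, then $E\sup_{t\in\mathcal T}|\sum_i\xi_ig_i(t_i)|\le2E\sup_{t\in\mathcal T}|\sum_i\xi_it_i|$ for bounded $\mathcal T$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**(F2)** For any $q$ points $z_i\in\mathbb R^k$, $E\sup_H|\sum_i\xi_i1\{z_i\in H\}|\le C\sqrt{kq}$, where $H$ ranges over half-spaces and $C$ is absolute (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

**(F3)** Let $W=\sup_f\sum_if_i(X_i)$, with independent $X_i$ and with $f_i$ taking values in an interval of length $b_{i,f}$. Then $P(W\ge EW+y)\le\exp\{-y^2/(4\sup_f\sum_ib_{i,f}^2)\}$ (Wainwright, 2019, Theorem 3.26).

Through the proof of Theorem 1, $C$ denotes constants depending only on $\Gamma$, $\mu$ and $a_0$. We write $\|u\|_0$ for the number of nonzero entries of $u$. Uniformity in $\gamma$ will come from

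$$\sup_{\gamma\in\Gamma}|F(\gamma)|\le|F(\min\Gamma)|+\int_\Gamma|F'(\gamma)|\,d\gamma.\tag{A.1}$$

Condition (A1) implies $E\psi_\gamma(\varepsilon)=0$ and $E\psi'_\gamma(\varepsilon)\ge2\mu$ on $\Gamma$. Hence $E\partial_\gamma\psi_\gamma(\varepsilon)=0$ in the interior of $\Gamma$.

To verify (A1) for a symmetric unimodal density, put $h_\gamma(t)=EK_\gamma(\varepsilon-t)$. If $\varepsilon$ is uniform on $[-b,b]$, then $h_\gamma'(t)=\{K_\gamma(t+b)-K_\gamma(t-b)\}/(2b)<0$ for $t>0$, and $h_\gamma''(0)=K_\gamma'(b)/b<0$. Every symmetric unimodal density is a mixture of such laws, so it satisfies both inequalities. Thus $\{h_\gamma(0)-h_\gamma(t)\}/\min(t^2,1)$ extends to a positive continuous function on the compact set $\Gamma\times[-\infty,\infty]$, which gives (A1).

Define

$$D(u)=\sum_{i=1}^n\min\{(\mathbf x_i^Tu)^2,1\},\qquad G_\gamma(u)=\sum_{i=1}^n\{\phi_\gamma(\varepsilon_i-\mathbf x_i^Tu)-\phi_\gamma(\varepsilon_i)\}.$$

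The following lemma removes the moment conditions. It holds for every design and contains no logarithmic factor. Its proof combines random sampling in the manner of Clarkson and Shor (1989) with the leave-one-out leverage argument of Cohen et al. (2015).

**Lemma 1** *Assume (A1), and let $\mathbf x_1,\dots,\mathbf x_n$ be any fixed vectors in $\mathbb R^k$. For $t\ge1$, with probability at least $1-e^{-t}$,*

$$G_\gamma(u)\ge\frac\mu2D(u)-C(k+t)\quad\text{for all }u\in\mathbb R^k,\ \gamma\in\Gamma.$$

*Proof of Lemma 1.* Let $Z_\gamma=G_\gamma-EG_\gamma$. Fix $r>0$ with $r^2\ge2k$, and put $\mathcal B=\{u:D(u)\le r^2\}$. For $I\subset\{1,\dots,n\}$, define

$$\|u\|_I^2=\sum_{i\in I}(\mathbf x_i^Tu)^2,\qquad h_i(I)=\sup\{(\mathbf x_i^Tu)^2:\|u\|_I\le1\}\in[0,\infty].$$

If $\sum_{i=1}^n\min\{h_i(I),1\}\le9r^2$, let $\mathcal B_I=\{u\in\mathcal B:\|u\|_I^2\le4k\}$. Otherwise let $\mathcal B_I=\{0\}$.

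*Step 1.* Let $I$ contain each index independently with probability $p=k/r^2\le1/2$, independently of the errors. We claim that

$$P(u\in\mathcal B_I)\ge e^{-2k}/2\quad\text{for each }u\in\mathcal B.\tag{A.2}$$

The set $S=\{i:|\mathbf x_i^Tu|>1\}$ has at most $r^2$ elements, so $P(I\cap S=\emptyset)\ge(1-p)^{r^2}\ge e^{-2k}$. Condition on this event. Then $E\|u\|_I^2\le pr^2=k$.

With $h=h_i(I\setminus\{i\})\ge h_i(I)$ and the convention $\infty/\infty=1$,

$$h_i(I\cup\{i\})=\frac h{1+h}\ge\frac12\min\{h_i(I),1\}.$$

Also $\sum_{i\in I}h_i(I)\le k$, since this sum is the trace of the hat matrix of the rows in $I$. The set $I\cup\{i\}$ is independent of the event $i\in I$, so

$$k\ge E\sum_{i\notin S}1\{i\in I\}\,h_i(I\cup\{i\})\ge\frac p2\,E\sum_{i\notin S}\min\{h_i(I),1\}.$$

The last expectation is therefore at most $2r^2$. By Markov's inequality, with conditional probability at least $1/2$, both $\|u\|_I^2\le4k$ and $\sum_{i\notin S}\min\{h_i(I),1\}\le8r^2$ hold. Since $|S|\le r^2$, this proves (A.2).

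*Step 2.* Fix $I$ and let $W_I=\sup_{u\in\mathcal B_I,\gamma\in\Gamma}|Z_\gamma(u)|$. We show that $EW_I\le Cr\sqrt k$. We may assume $\mathcal B_I\ne\{0\}$. Then $J=\{i:h_i(I)>1\}$ satisfies $|J|\le9r^2$ and $\sum_{i\notin J}h_i(I)\le9r^2$.

Let $g$ be $\phi_\gamma$ or $\partial_\gamma\phi_\gamma$ for a fixed $\gamma\in\Gamma$, so that $\sup|g'|+\int|g'|\le C$. Put

$$f_i(u)=g(\varepsilon_i-\mathbf x_i^Tu)-g(\varepsilon_i)=\int\big[1\{\varepsilon_i-\mathbf x_i^Tu>a\}-1\{\varepsilon_i>a\}\big]g'(a)\,da.$$

Applying (F2) to the points $(\mathbf x_i,\varepsilon_i)$ gives $E\sup_u|\sum_{i\in J}\xi_if_i(u)|\le C\sqrt{k|J|}$.

For $i\notin J$, the vector $\mathbf x_i$ lies in the range of $\Lambda=\sum_{l\in I}\mathbf x_l\mathbf x_l^T$, and $h_i(I)=\mathbf x_i^T\Lambda^+\mathbf x_i$, where $\Lambda^+$ is the pseudoinverse. Contraction and the Cauchy–Schwarz inequality give

$$E\sup_{u\in\mathcal B_I}\Big|\sum_{i\notin J}\xi_if_i(u)\Big|\le CE\sup_{\|u\|_I^2\le4k}\Big|\sum_{i\notin J}\xi_i\mathbf x_i^Tu\Big|\le C\Big\{k\sum_{i\notin J}h_i(I)\Big\}^{1/2}.$$

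Both bounds are at most $Cr\sqrt k$. Symmetrization and (A.1) now give $EW_I\le Cr\sqrt k$.

*Step 3.* The $i$th summand of $Z_\gamma(u)$ is at most $C\min(|\mathbf x_i^Tu|,1)$ in absolute value. By (F3), $P(W_I>Cr\sqrt k+y)\le\exp\{-y^2/(Cr^2)\}$ for each fixed $I$.

Let $W=\sup_{u\in\mathcal B,\gamma\in\Gamma}|Z_\gamma(u)|$. For any errors with $W>w$, (A.2) shows that the random set $I$ has $W_I>w$ with probability at least $e^{-2k}/2$. By Fubini's theorem,

$$P(W>w)\le2e^{2k}\max_IP(W_I>w).$$

Hence $P(W>\mu r^2/4)\le\exp(-r^2/C)$ whenever $r^2\ge Ck$.

Apply this with $r^2=2^lr_0^2$ for $l\ge0$, where $r_0^2$ is a large multiple of $k+t$. The failure probabilities sum to at most $e^{-t}$. Outside these events, $|Z_\gamma(u)|\le\mu D(u)/2+\mu r_0^2/4$ for all $u$ and $\gamma$. Finally, $EG_\gamma(u)\ge\mu D(u)$ by (A1). ∎

**Lemma 2** *Let the $\mathbf x_i$ be i.i.d., and put $\theta^2=\log(ed)$. For each $\delta>0$ there is $\eta>0$, depending only on $\delta$, such that with probability at least $1-e^{-\eta n}$,*

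$$\big|n^{-1}\#\{i:|\mathbf x_i^Tu|\ge a\}-P(|\mathbf x^Tu|\ge a)\big|\le\delta$$

*for all $a>0$ and all $u$ with $\theta^2\|u\|_0\le\eta n$.*

*Proof of Lemma 2.* Let $k=\min(d,\lfloor\eta n/\theta^2\rfloor)$. The case $k=0$ is trivial. Each event in question is a disjoint union of two half-spaces. For a fixed support of size $k$, (F1) and (F2) therefore bound the expected largest deviation by $C\sqrt{k/n}\le C\sqrt\eta$. By (F3), the largest deviation exceeds its mean by $\delta/2$ with probability at most $e^{-n\delta^2/16}$. There are at most $d^k\le e^{\eta n}$ supports, so a small $\eta$ suffices. ∎

We pass from sparse vectors to arbitrary ones by Maurey's random rounding, used for a similar purpose by Oliveira (2016). Put

$$R(u)=\sum_{j>s}\min(\theta^2,\theta\omega_j|u_j|).$$

Given the data and $u$, let $q_j=1$ for $j\le s$ and $q_j=\min(1,\omega_j|u_j|/\theta)$ for $j>s$. Independently over $j$, let $U_j=u_j/q_j$ with probability $q_j$, and $U_j=0$ otherwise. Write $E_U$ for the expectation over $U$. Then $E_UU=u$, and $\omega_j^2\operatorname{var}(U_j)\le\theta^2q_j$ for $j>s$. Therefore

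$$\theta^2E_U\|U_{(2)}\|_0=R(u),\qquad nE_U\|U-u\|^2\le R(u),\qquad\sum_iE_U\{\mathbf x_i^T(U-u)\}^2\le R(u).\tag{A.3}$$

**Lemma 3** *Assume (A1) and (A2). There is $C_1\ge1$, depending only on $\Gamma$, $\mu$ and $a_0$, such that the following holds when $n\ge C_1s\theta^2$ and $t\ge1$. With probability at least $1-2e^{-t}-e^{-n/C_1}$, for all $u\in\mathbb R^d$ and $\gamma\in\Gamma$,*

$$G_\gamma(u)\ge C_1^{-1}\{D(u)+n\min(\|u\|^2,1)\}-C_1\{s+t+R(u)\}.\tag{A.4}$$

*Proof of Lemma 3.* Condition on the design. For each $J\subset\{s+1,\dots,d\}$, apply Lemma 1 to the columns $\{1,\dots,s\}\cup J$, with $t+2|J|\theta^2$ in place of $t$. Since $\sum_Je^{-2|J|\theta^2}\le\{1+(ed)^{-2}\}^d\le2$, with probability at least $1-2e^{-t}$,

$$G_\gamma(u)\ge\mu D(u)/2-C(s+t+\theta^2\|u_{(2)}\|_0)\quad\text{for all }u,\gamma.$$

Next apply Lemma 2 with $\delta=a_0/2$. If $\theta^2\|u\|_0\le\eta n$, then at least $a_0n/2$ indices have $|\mathbf x_i^Tu|\ge a_0\|u\|$, so $D(u)\ge(a_0^3/2)n\min(\|u\|^2,1)$. Otherwise $\theta^2\|u_{(2)}\|_0\ge\eta n/2$, provided $s\theta^2\le\eta n/2$. In both cases (A.4) holds with $\theta^2\|u_{(2)}\|_0$ in place of $R(u)$.

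Apply this inequality to $U$ and take $E_U$. By Taylor's theorem, $E_UU=u$ and (A.3), we have $E_UG_\gamma(U)\le G_\gamma(u)+CR(u)$. The inequality $\min(a^2,1)\le2\min(b^2,1)+2(a-b)^2$ and (A.3) give

$$D(u)+n\min(\|u\|^2,1)\le2E_U\{D(U)+n\min(\|U\|^2,1)\}+4R(u).$$

Enlarging the constant proves (A.4). ∎

*Proof of Theorem 1 (i).* Fix $t\ge1$. Work on the event where (A.4) and the inequalities in (A3) hold and $\gamma_n\in\Gamma$. Its probability is at least $1-2e^{-t}-o(1)$. We take $C_0$ large relative to $C_1$. By (A3),

$$\Pi(u):=\sum_{j>s}P_j(|u_j|)\ge\sum_{j>s}\min(L_n^2,L_n\omega_j|u_j|)\ge(L_n/\theta)R(u).\tag{A.5}$$

In particular, $\Pi(u)\ge2C_1R(u)$.

Let $H(u)=\sum_{j\le s}\{P_j(|\beta_{0j}|)-P_j(|\beta_{0j}+u_j|)\}$. Its $j$th term is at most $\sqrt n|u_j|$ if $|u_j|\le|\beta_{0j}|/2$, and at most $4nu_j^2/C_0$ otherwise. Also $H(u)\le n/C_0$. Hence

$$H(u)\le\min\Big\{\frac n{C_0},\ \frac{4n\|u\|^2}{C_0}+\sqrt{ns}\,\|u\|\Big\}\le\frac{n\min(\|u\|^2,1)}{2C_1}+C_1s.$$

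The difference $\ell_n(\beta_0+u;\gamma)-\ell_n(\beta_0;\gamma)$ equals $H(u)-G_\gamma(u)-\Pi(u)$. Thus, for all $u$ and all $\gamma\in\Gamma$,

$$\ell_n(\beta_0+u;\gamma)-\ell_n(\beta_0;\gamma)\le2C_1(s+t)-\frac{D(u)+n\min(\|u\|^2,1)+\Pi(u)}{2C_1}.\tag{A.6}$$

Every $u$ for which the left side is nonnegative therefore satisfies

$$D(u)+n\min(\|u\|^2,1)+\Pi(u)\le4C_1^2(s+t).\tag{A.7}$$

The right side is less than $n$ for large $n$. These $u$ then form a nonempty compact set, so a global maximizer exists. Each maximizer has $\|\hat\beta_n-\beta_0\|^2\le4C_1^2(s+t)/n$. Since $t$ is arbitrary, (i) follows. ∎

*Proof of Theorem 1 (ii).* Write $\hat u=\hat\beta_n-\beta_0$. For large $n$, the right side of (A.7) is at most $\rho^2L_n^2$, where $\rho^2=8C_1^2/C_0$ can be made as small as needed. Thus $\|\hat u\|\le\rho L_n/\sqrt n\le\min_{j\le s}|\beta_{0j}|/2$. By (A.5), $|\hat u_j|<L_n/\omega_j$ for $j>s$.

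Let $S_j=\sup_{\gamma\in\Gamma}|\sum_i\psi_\gamma(\varepsilon_i)x_{ij}|$. Given the design, Hoeffding's inequality bounds the sub-Gaussian norms of this sum and of its $\gamma$-derivative by $C\omega_j$. By (A.1), the same bound holds for $S_j$. Hence

$$P\big(\max_jS_j/\omega_j>L_n/2\big)\le2d\exp(-L_n^2/C)\to0.$$

Outside this event, suppose that $\hat u_j\ne0$ for some $j>s$. We have $|\psi_\gamma(a-b)-\psi_\gamma(a)|\le C\min(|b|,1)$. Stationarity in $\beta_j$ and the Cauchy–Schwarz inequality then give

$$L_n\omega_j\le P_j'(|\hat u_j|)=\Big|\sum_i\psi_{\gamma_n}(\varepsilon_i-\mathbf x_i^T\hat u)x_{ij}\Big|\le S_j+C\omega_jD(\hat u)^{1/2}\le\Big(\frac12+C\rho\Big)L_n\omega_j.$$

This is impossible for small $\rho$, which proves (a).

For (b), delete the inactive coordinates from $\mathbf x_i$ and $\hat u$. Put $z_i=V^T\mathbf x_i$, and write $\hat u=V\hat a+\hat w$ with $\hat w\perp\mathcal V$. By (A.7), $\sqrt n\|\hat u\|$ and $D(\hat u)$ are $O_p(1)$. So is $D(\hat w)$, because $D(\hat w)\le2D(\hat u)+2\|\hat a\|^2\sum_i\|z_i\|^2$.

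We first show that $\sqrt n\hat w=o_p(1)$. We may assume $\mathcal V\ne\mathbb R^s$. Let $\nu_T$ be the minimum of $E[(\mathbf x^Tw)^21\{\|\mathbf x\|\le T\}]$ over unit vectors $w\perp\mathcal V$. These continuous functions of $w$ increase to infinity pointwise on a compact set, so $\nu_T\to\infty$. For fixed $T$, we have $T\|\hat w\|\le1$ with probability tending to one, and then

$$D(\hat w)\ge\sum_i(\mathbf x_i^T\hat w)^21\{\|\mathbf x_i\|\le T\}\ge n\|\hat w\|^2\{\nu_T-o_p(1)\}.$$

Letting $T\to\infty$ proves the claim. Next,

$$\frac1{\sqrt n}\sum_i\min(|\mathbf x_i^T\hat w|,1)\|z_i\|\le T^2\sqrt n\|\hat w\|+D(\hat w)^{1/2}\Big[\frac1n\sum_i\|z_i\|^21\{\|\mathbf x_i\|>T\}\Big]^{1/2}.$$

Letting $n\to\infty$ and then $T\to\infty$ shows that the left side is $o_p(1)$.

Multiply the stationarity equations for the active coordinates by $n^{-1/2}V^T$. By (a), the penalty contributes $O(\tau_n/\sqrt n)=o_p(1)$. By the last display, removing $\hat w$ changes the equations by $o_p(1)$. Hence

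$$n^{-1/2}\sum_i\psi_{\gamma_n}(\varepsilon_i-z_i^T\hat a)z_i=o_p(1).$$

Since $E\|z\|^2<\infty$, we have $\max_i|z_i^T\hat a|=o_p(1)$. Taylor expansion and the law of large numbers give

$$\{E\psi'_{\gamma_0}(\varepsilon)\,Ezz^T+o_p(1)\}\sqrt n\,\hat a=n^{-1/2}\sum_i\psi_{\gamma_n}(\varepsilon_i)z_i+o_p(1).$$

Replacing $\gamma_n$ by $\gamma_0$ on the right causes an error whose squared norm is at most

$$|\gamma_n-\gamma_0|\int_\Gamma\Big\|n^{-1/2}\sum_i\partial_\gamma\psi_\gamma(\varepsilon_i)z_i\Big\|^2d\gamma.$$

This is $o_p(1)$, because the integral has bounded expectation. The matrix $Ezz^T$ is nonsingular by (A2). The central limit theorem now gives (2.3). ∎

*Proof of Theorem 2.* We first show that

$$\limsup_{\|\beta\|\to\infty}\ell^\circ(\beta;\gamma)=M_\infty.\tag{A.8}$$

Along $\beta+tv$ with $t\to\infty$, the function $\ell^\circ$ tends to the bracket in (3.1). This gives "$\ge$". Conversely, suppose $\|\beta^{(l)}\|\to\infty$, and pass to a subsequence with $\beta^{(l)}/\|\beta^{(l)}\|\to v$. The terms with $\mathbf x_i^Tv\ne0$ tend to zero, and $P_j(|\beta_j^{(l)}|)\to c_j$ when $v_j\ne0$. The remaining terms are those of (3.1) at $\beta=\beta^{(l)}$. This gives "$\le$".

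For every $\mathbf D_m$ we have $\ell^\circ\le\ell_n\le\ell^\circ+m$. Suppose $m<M-M_\infty$, and choose $b$ with $M_\infty+m<b<M$. The closed set $\{\ell_n\ge b\}$ is nonempty and lies in $\{\ell^\circ\ge b-m\}$. The latter set is bounded by (A.8) and does not depend on $\mathbf D_m$. So the estimator resists $m$ points.

Next suppose that

$$\ell^\circ(\beta^*;\gamma)+m>M\quad\text{for vectors }\beta^*\text{ of arbitrarily large norm}.\tag{A.9}$$

Given $\varrho>0$, choose such a $\beta^*$ with $\|\beta^*\|>\varrho$. Place all bad points at $\mathbf x=T\beta^*/\|\beta^*\|$, $Y=T\|\beta^*\|$. Then $\ell_n(\beta^*;\gamma)=\ell^\circ(\beta^*;\gamma)+m$, while

$$\sup_{\|\beta\|\le\varrho}\ell_n(\beta;\gamma)\le M+m\exp\{-T^2(\|\beta^*\|-\varrho)^2/\gamma\}.$$

For large $T$, the ball of radius $\varrho$ contains no maximizer. Thus (A.9) implies breakdown. By (A.8), it holds when $m>M-M_\infty$. This proves (i).

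For (ii), let $v$ have support $J$. By general position, at most $\min(|J|-1,N)$ good points have $\mathbf x_i^Tv=0$. The bracket in (3.1) is therefore at most the term of (3.2) with $k=\min(|J|,N+1)$.

Conversely, take any $k$ in the range of (3.2). Choose $k$ coordinates of smallest height and any $k-1$ good points. The corresponding $(k-1)\times k$ submatrix has rank $k-1$. So the vectors supported on these coordinates that fit these points exactly form a line. On this line,

$$\ell^\circ\ge k-1-c_{[1]}-\dots-c_{[k]}.$$

With (A.8), this proves (3.2). If $k\le N$, the inequality is strict, because another good point contributes a positive term. When such a $k$ attains the maximum, (A.9) therefore also holds at $m=M-M_\infty$.

For (iii), the $k$th term of (3.2) is $-c+(k-1)(1-c)$. When $c\ge1$, the maximum is attained at $k=1\le N$. ∎

*Proof of Corollary 1.* Note that $\sum_{i>m}K_\gamma\{r_i(\tilde\beta_n)\}=n\{1-\zeta(\gamma)/2\}$, and that $\ell^\circ$ is nondecreasing in $\gamma$. Let $\bar\gamma=\sup_{\mathbf D_m}\gamma_n$. Every $\beta$ in the set of part (i) satisfies

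$$\ell^\circ(\beta;\bar\gamma)\ge\ell_n(\tilde\beta_n;\gamma_n)-m\ge n\{1-\zeta(\gamma_n)/2\}-\tilde sc-m.$$

By (3.5), the infimum of the right side over $\mathbf D_m$ exceeds $Na_{nm}-c$. By (3.1), $M_\infty\le Na_{nm}-c$ for every $\gamma$. Hence (A.8) bounds $\beta$ uniformly. In general position with $c\ge1$, use $M_\infty=-c$ instead.

For (ii), apply (A.8) and (3.2) with zero penalty. Since $A-dc>d-1$, the set

$$\mathcal S=\Big\{\beta:\sum_{i>m}K_\gamma\{r_i(\beta)\}\ge A-dc\Big\}$$

is compact. The change of responses translates $\mathcal S$ by $(T,\dots,T)^T$ and leaves $A$ unchanged. For large $T$, the total penalty equals $dc$ throughout $\mathcal S$, and $\tilde s=d$. Outside $\mathcal S$ we have $\ell^\circ<A-dc$. Hence $M=A-dc$. By (3.3), the estimator resists $m$ points if and only if $m<A-(d-1)c$. Substituting $A=n\{1-\zeta(\gamma)/2\}$ gives the claim. ∎

*Proof of Theorem 3.* Since $\kappa>1$ and $\ell_n$ is nondecreasing in $\gamma$, every sample satisfies

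$$\sup_\beta\ell_n(\beta;\gamma_n)\ge n/2.\tag{A.10}$$

(i) For every sample, $np_{\lambda_n}(t)\le P_j(t)\le c$. Define $\ell^\circ$ with the penalty $np_{\lambda_n}$, which does not depend on $\mathbf D_m$. By Theorem 2, it has $M_\infty=-c$ for every $\gamma$.

Suppose $m<n/2$. Since $N>n/2$, there is $\gamma_1\ge1/n$ with $\sum_{i>m}K_{\gamma_1}(Y_i)\ge n/2$. Taking $\beta=\mathbf 0$ in Step 1 shows that $\gamma_n\le\kappa\gamma_1$ for every $\mathbf D_m$. By (A.10), the closed set $\{\beta:\ell_n(\beta;\gamma_n)\ge m\}$ is nonempty. It lies in $\{\beta:\ell^\circ(\beta;\kappa\gamma_1)\ge0\}$, which is bounded by (A.8). So the estimator resists $m$ points.

Suppose $m\ge n/2$. Fix $\varrho>0$, and let $e_1$ be the first coordinate vector. Place all bad points at $\mathbf x=Te_1$, $Y=T(\varrho+1)$. For $\beta^*=(\varrho+1)e_1$,

$$\ell_n(\beta^*;\gamma)\ge m-c+\sum_{i>m}K_\gamma\{r_i(\beta^*)\}.$$

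The right side does not depend on $T$, and it tends to $n-c>n/2$ as $\gamma\to\infty$. So $\gamma_n\le\bar\gamma$ for some $\bar\gamma$ free of $T$. On the ball $\|\beta\|\le\varrho$,

$$\ell_n(\beta;\gamma_n)\le\ell^\circ(\beta;\bar\gamma)+m\exp(-T^2/\bar\gamma).$$

We have $\ell^\circ<N\le n/2$ everywhere, because either the penalty is positive, or $\beta=\mathbf 0$ and some good residual is nonzero. By compactness, for large $T$ the maximum of $\ell_n$ over the ball is below $n/2$. By (A.10), the ball contains no maximizer.

(ii) Fix $\gamma>0$. By Remark 1, (A.6) applies and gives $\sup_\beta\ell_n(\beta;\gamma)=\ell_n(\beta_0;\gamma)+O_p(s)$. Both $s$ and $sc$ are $o(n)$, so $n^{-1}\sup_\beta\ell_n(\beta;\gamma)\to EK_\gamma(\varepsilon)$ in probability. This limit increases continuously and strictly from 0 to 1. Monotonicity in $\gamma$ then gives $\gamma^*\to\gamma_{1/2}$ in probability. Now apply Theorem 1 with $\Gamma$ a compact neighborhood of $\kappa\gamma_{1/2}$.

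(iii) Here $\mathbf x_i$ and $\varepsilon_i$ refer to the original sample. Every event used below depends only on that sample, so the argument covers all replacements at once.

Choose $\gamma_1\ge1$ with $EK_{\gamma_1}(\varepsilon)>1/2+\epsilon$. With probability tending to one, every contaminated sample satisfies

$$\ell_n(\beta_0;\gamma_1)\ge\sum_{i=1}^nK_{\gamma_1}(\varepsilon_i)-\epsilon n-sc\ge n/2.$$

Hence $\gamma_n\le\bar\gamma:=\kappa\gamma_1$.

Put $\delta=(1/2-\epsilon)/5$. Choose $a,b>0$ with $P(|\mathbf x^Tv|<a)\le\delta$ for all unit $v$ and $P(|\varepsilon|>b)<\delta$. Then choose $B$ with $a(B-1)>b$ and $K_{\bar\gamma}\{a(B-1)-b\}\le\delta$. With probability tending to one, the event of Lemma 2 holds and at most $\delta n$ errors exceed $b$ in absolute value.

Let $I$ index the observations that were not replaced, and put $Q(u)=\sum_{i\in I}K_{\bar\gamma}(\varepsilon_i-\mathbf x_i^Tu)$. Suppose $\theta^2\|u\|_0\le\eta n$ and $\|u\|\ge B-1$. At most $2\delta n$ indices have $|\mathbf x_i^Tu|<a\|u\|$, and at most $\delta n$ have $|\varepsilon_i|>b$. Each remaining index contributes at most $\delta$, so $Q(u)\le4\delta n$. If instead $\theta^2\|u\|_0>\eta n$, then $\theta^2\|u_{(2)}\|_0\ge\eta n/2$ for large $n$, because $s\theta^2=o(n)$. Thus, for all $u$,

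$$Q(u)\le4\delta n+n1\{\|u\|<B-1\}+(2/\eta)\theta^2\|u_{(2)}\|_0.$$

Now let $\|u\|\ge B$, and apply this inequality to its rounding $U$, built from the weights $\omega_j$ of the contaminated sample. These satisfy $\omega_j^2\ge\max(n,\sum_{i\in I}x_{ij}^2)$, so (A.3) holds with the sum restricted to $I$. Also $1\{\|U\|<B-1\}\le\|U-u\|^2$ and $|K''_{\bar\gamma}|\le2/\bar\gamma$. Taylor's theorem gives

$$Q(u)\le E_UQ(U)+R(u)/\bar\gamma\le4\delta n+(1+2/\eta+1/\bar\gamma)R(u).$$

The bound (A.5) holds for the penalty (2.4) on every sample, with $L_n=\sqrt n\lambda_n/2$, and $L_n/\theta\to\infty$. So the last term is at most $\Pi(u)$ for large $n$. Therefore

$$\ell_n(\beta_0+u;\gamma_n)\le Q(u)+\epsilon n-\Pi(u)\le(1/2-\delta)n\quad\text{whenever }\|u\|\ge B.$$

Together with (A.10), this shows that maximizers exist and lie within distance $B$ of $\beta_0$. ∎
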